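\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\ATE}{\mathrm{ATE}}
\DeclareMathOperator{\Tr}{Tr}

\title{Consistency of Density Ratio-based Proxy Causal Learning\\ from Second Moments Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dose-response estimation in Proxy Causal Learning (PCL), where a confounder is seen only through two proxy variables. The main theorem of \citet{bozkurt25} gives uniform convergence rates for a three-stage kernel estimator based on a treatment bridge function. Its proof combines two external theorems on vector-valued regression with three exponential inequalities. We obtain the same rates, over the whole range of parameters, by applying one elementary lemma three times. The lemma follows from a variance computation and a one-line identity, and no result from learning theory is invoked. The argument also repairs a step of the original proof that treats dependent terms as independent, and it needs only a bounded conditional variance of the outcome.
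\end{abstract}

\section{INTRODUCTION}

When a treatment $A$ and an outcome $Y$ have an unobserved common cause $U$, regressing $Y$ on $A$ does not reveal the effect of an intervention. \emph{Proxy Causal Learning} (PCL) recovers this effect from two indirect measurements of $U$, a treatment proxy $Z$ and an outcome proxy $W$ \citep{miao18}. One way to do so is to weight the outcome by a \emph{treatment bridge function} of $(Z,A)$, whose conditional mean given $(W,A)$ is a density ratio.

\citet{bozkurt25} learn this function without estimating the ratio. Their estimator of the dose-response curve consists of three ridge problems, and their Theorem 5.4 bounds its error in the supremum norm. They analyse the first and third problems by citing \citet{li22,li24}. For the second, they pass through two auxiliary estimators and use Bernstein and Hoeffding inequalities.

In this paper we treat the three problems as one. Each solves a normal equation $\hat C(\hat\Sigma+\lambda I)=\hat g$, whose target $C$ is linked to a covariance operator $\Sigma$. With $R=(\Sigma+\lambda I)^{-1}$,
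\begin{equation}\label{eq:identity}
\hat C-C=(\hat g-C\Sigma)R-\hat C(\hat\Sigma-\Sigma)R-\lambda CR .
\end{equation}
No random operator is inverted in this identity, so the sampling errors in it can be bounded through their variances. In all three stages the variance is controlled for the same reason: the summands of $\hat g$ have second moment at most a multiple of $\Sigma$. Our contributions are the following:
\begin{itemize}
\item We give a short, self-contained proof of the consistency theorem, including the identification step, in which Markov's inequality is the only tail bound;
\item We supply a valid bound for the second-stage average over pairs of observations, where the original proof has a gap;
\item We replace the Bernstein moment condition on the outcome by a variance bound.
\end{itemize}

Section (\ref{sec:related}) discusses earlier work. Sections (\ref{sec:setting}) and (\ref{sec:methods}) recall the model and the estimator, and Section (\ref{sec:consistency}) states the theorem and compares the two proofs. All proofs are in the supplementary material (S.M.), Sections (\ref{sec:id-proofs}) and (\ref{sec:proofs}).

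\section{RELATED WORK}\label{sec:related}

Identification from two proxies goes back to \citet{kuroki14} and \citet{miao18}, and treatment bridge functions to \citet{cui24} and \citet{deaner23}. The estimator, the identification formula and the rates considered here are all due to \citet{bozkurt25}, whose loss is modelled on that of \citet{kanamori09}. The estimator was later used as a component of doubly robust methods \citep{bozkurt25dr}. We know of no other proof of its rates. Like the original proof, and like earlier analyses of two-stage kernel methods \citep{singh19,mastouri21}, we pass the first-stage error to the second stage at the price of one inverse regularization parameter.

Our tools are classical. Bounding $(\hat\Sigma-\Sigma)R$ in Hilbert--Schmidt norm through the effective dimension, and using its smallness to eliminate the random inverse, is an idea of \citet{caponnetto07}. Rates in RKHS norm for ordinary regression are given by \citet{blanchard18} and \citet{fischer20}, and \citet{mollenhauer25} show that optimal rates for ridge regression do not require sub-exponential noise. Computing the variance of a U-statistic by counting overlapping pairs is due to \citet{hoeffding48}.

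The second stage resembles kernel density ratio estimation. \citet{nguyen23} analyse that problem for a bounded ratio and two independent samples, using a supremum version of the effective dimension. \citet{germain26} places it in a common framework with regression, with rates that do not use eigenvalue decay. Our Lemma (\ref{lem:ridge}) allows operator-valued targets, averages over dependent pairs and estimated features under a single moment condition, and it retains the gain from eigenvalue decay.

\section{PROBLEM SETTING AND IDENTIFICATION}\label{sec:setting}

\subsection{Problem Setting for the Dose-Response}

The variables $A,W,Z,U$ take values in $\gA,\gW,\gZ,\gU$, and $Y$ is real and integrable. We write $p(\cdot)$ for densities with respect to products of fixed $\sigma$-finite measures.

\begin{definition}
The dose-response curve is $f_{\ATE}(a)=\int \E[Y\mid A=a,U=u]\,p(u)\,du$.
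\end{definition}

\begin{assumption}\label{as:indep}
$Y\perp Z\mid U,A$; \ $W\perp Z\mid U,A$; \ and $W\perp A\mid U$.
\end{assumption}

\begin{assumption}[Completeness]\label{as:complete}
For every $a\in\gA$ and every square integrable $\ell:\gU\to\R$, if $\E[\ell(U)\mid W,A=a]=0$ holds $p(W)$-a.e., then $\ell=0$ holds $p(U)$-a.e.
\end{assumption}

Square integrability may refer to $p(U)$ or to $p(U\mid A=a)$; everything below holds for both readings.

\subsection{Identification of the Dose-Response}

Consider the density ratios
\[
r(w,a)=\frac{p(w)p(a)}{p(w,a)},\qquad s(u,a)=\frac{p(u)p(a)}{p(u,a)} .
\]
A \emph{bridge function} is a function $\varphi_0$ such that, almost surely,
\begin{equation}\label{eq:bridge}
\E[\varphi_0(Z,A)\mid W,A]=r(W,A).
\end{equation}

\begin{remark}[Standing convention]\label{rem:convention}
\citet{bozkurt25} use $r$ and $s$ to change measure, and they apply completeness to a function that contains $s(\cdot,a)$. They thus tacitly take both ratios to exist as Radon--Nikodym derivatives, with $s(\cdot,a)$ square integrable. We keep this convention throughout. The integrability is used only for identification, and S.M. (Sec.~\ref{sec:example}) shows that the consistency theorem would be false without it.
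\end{remark}

\begin{theorem}[\citealp{bozkurt25}]\label{thm:id}
Let Assumptions (\ref{as:indep}) and (\ref{as:complete}) hold, and let $\varphi_0$ be a bounded bridge function. Then $f_{\ATE}(A)=\E[Y\varphi_0(Z,A)\mid A]$ almost surely.
\end{theorem}

A condensed form of their proof is in S.M. (Sec.~\ref{sec:id-proof}).

\section{METHODS}\label{sec:methods}

\subsection{Reproducing Kernel Hilbert Spaces}

For $\gF\in\{\gA,\gW,\gZ\}$, let $\gH_\gF$ be a reproducing kernel Hilbert space (RKHS) on $\gF$ with feature map $\phi_\gF(f)=k_\gF(f,\cdot)$. We put $\gH_{\gF\gG}=\gH_\gF\otimes\gH_\gG$ and $\phi_{\gW\gA}(w,a)=\phi_\gW(w)\otimes\phi_\gA(a)$. The space of Hilbert--Schmidt operators from $H$ to $G$ is $S_2(H,G)$, and $u\otimes v$ acts as $x\mapsto\langle v,x\rangle u$. For an operator, $\|\cdot\|$ is the Hilbert--Schmidt norm and $\|\cdot\|_{op}$ is the operator norm. The symbol $\preceq$ denotes the positive semi-definite order.

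\subsection{Dose-Response Estimation}

The estimator of \citet{bozkurt25} uses three i.i.d.\ samples, of sizes $n$, $m$ and $t$, which we allow to overlap in any way. Each stage minimizes a quadratic loss with ridge parameter $\lambda_k>0$, and we describe it by its normal equation.

\textbf{First Stage Regression:} From the data $\{w_i,a_i,z_i\}_{i=1}^n$, define $\hat C_1\in S_2(\gH_{\gW\gA},\gH_\gZ)$ by
\begin{equation}\label{eq:stage1}
\hat C_1\Big(\frac1n\sum_{i}\phi_{\gW\gA}(w_i,a_i)\otimes\phi_{\gW\gA}(w_i,a_i)+\lambda_1I\Big)
=\frac1n\sum_{i}\phi_\gZ(z_i)\otimes\phi_{\gW\gA}(w_i,a_i).
\end{equation}

\textbf{Second Stage Regression:} Put $\hat h(w,a)=\big(\hat C_1\phi_{\gW\gA}(w,a)\big)\otimes\phi_\gA(a)\in\gH_{\gZ\gA}$. From the data $\{\tilde w_i,\tilde a_i\}_{i=1}^m$, define $\hat\varphi\in\gH_{\gZ\gA}$ by
\begin{equation}\label{eq:stage2}
\Big(\frac1m\sum_{i}\hat h(\tilde w_i,\tilde a_i)\otimes\hat h(\tilde w_i,\tilde a_i)+\lambda_2I\Big)\hat\varphi
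=\frac1{m(m-1)}\sum_{i\ne j}\hat h(\tilde w_j,\tilde a_i).
\end{equation}

\textbf{Third Stage Regression:} From the data $\{\bar a_i,\bar z_i,\bar y_i\}_{i=1}^t$, define $\hat C_3\in S_2(\gH_\gA,\gH_\gZ)$ by
\begin{equation}\label{eq:stage3}
\hat C_3\Big(\frac1t\sum_{i}\phi_\gA(\bar a_i)\otimes\phi_\gA(\bar a_i)+\lambda_3I\Big)
=\frac1t\sum_{i}\bar y_i\,\phi_\gZ(\bar z_i)\otimes\phi_\gA(\bar a_i).
\end{equation}
The dose-response estimate is $\hat f_{\ATE}(a)=\big\langle\hat\varphi,(\hat C_3\phi_\gA(a))\otimes\phi_\gA(a)\big\rangle$.

\section{CONSISTENCY}\label{sec:consistency}

Each of the following assumptions is implied by the hypotheses of \citet[Theorem 5.4]{bozkurt25}.

\begin{assumption}[Well-specifiedness]\label{as:spec}
(1) For some $C_1\in S_2(\gH_{\gW\gA},\gH_\gZ)$, $\E[\phi_\gZ(Z)\mid W,A]=C_1\phi_{\gW\gA}(W,A)$.
(2) The space $\gH_{\gZ\gA}$ contains a bridge function; $\bar\varphi_0$ denotes the one of least norm.
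(3) For some $C_3\in S_2(\gH_\gA,\gH_\gZ)$, $\E[Y\phi_\gZ(Z)\mid A]=C_3\phi_\gA(A)$.
\end{assumption}

\begin{assumption}[Kernels and noise]\label{as:kernel}
Each $\gF\in\{\gA,\gW,\gZ\}$ is Polish, $k_\gF(f,\cdot)$ is continuous for almost every $f$,\footnote{The topological conditions serve only to make the features strongly measurable. The continuous members of $\gH_\gF$ form a closed subspace that contains almost every feature. It is separable, because evaluations on a countable dense set separate its elements.} and $\sup_f\|\phi_\gF(f)\|\le\kappa$. Moreover, $\operatorname{Var}(Y\mid A)\le\sigma^2$ almost surely.
\end{assumption}

Put $h(w,a)=\big(C_1\phi_{\gW\gA}(w,a)\big)\otimes\phi_\gA(a)$. By the reproducing property, every $\varphi\in\gH_{\gZ\gA}$ satisfies $|\varphi|\le\kappa^2\|\varphi\|$ and
\begin{equation}\label{eq:reproduce}
\E[\varphi(Z,A)\mid W,A]=\langle\varphi,h(W,A)\rangle,\qquad
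\E[Y\varphi(Z,A)\mid A]=\big\langle\varphi,(C_3\phi_\gA(A))\otimes\phi_\gA(A)\big\rangle .
\end{equation}
Let $\Sigma_1$, $\Sigma_2$ and $\Sigma_3$ be the operators $\E[x\otimes x]$ for $x=\phi_{\gW\gA}(W,A)$, $x=h(W,A)$ and $x=\phi_\gA(A)$, respectively.

\begin{assumption}[Source condition]\label{as:source}
For some $\beta_1,\beta_2,\beta_3\in(1,3]$, Hilbert--Schmidt operators $D_1,D_3$ and a vector $d_2\in\gH_{\gZ\gA}$,
\[
C_1=D_1\Sigma_1^{(\beta_1-1)/2},\qquad
\bar\varphi_0=\Sigma_2^{(\beta_2-1)/2}d_2,\qquad
C_3=D_3\Sigma_3^{(\beta_3-1)/2}.
\]
\end{assumption}

\begin{assumption}[Eigenvalue decay]\label{as:decay}
For $k=1,2,3$, there are $c_k>0$ and $p_k\in(0,1]$ such that the $i$-th largest eigenvalue of $\Sigma_k$ is at most $c_ki^{-1/p_k}$ for all $i\ge1$.
\end{assumption}

The original source condition is written with pseudoinverses. It gives the factorizations of Assumption (\ref{as:source}) for $C_1P_1$, $P_2\bar\varphi_0$ and $C_3P_3$, where $P_k$ projects onto $\operatorname{null}(\Sigma_k)^\perp$. Since $P_k$ fixes the corresponding feature $x$ almost surely, $C_1P_1$ and $C_3P_3$ can serve as $C_1$ and $C_3$. For the same reason $P_2\bar\varphi_0$ is a bridge function, so it equals $\bar\varphi_0$ by minimality.

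Conditional expectations determine $f_{\ATE}$ only up to a null set of treatments. As in the original proof, the supremum norm refers to the version
\begin{equation}\label{eq:version}
f_{\ATE}(a)=\big\langle\bar\varphi_0,(C_3\phi_\gA(a))\otimes\phi_\gA(a)\big\rangle,\qquad a\in\gA,
\end{equation}
provided by Theorem (\ref{thm:id}) and Equation (\ref{eq:reproduce}). For any other version it is an essential supremum.

\begin{theorem}\label{thm:main}
Let Assumptions (\ref{as:indep}), (\ref{as:complete}) and (\ref{as:spec})--(\ref{as:decay}) hold. Fix $\iota>0$, and take $n=\big\lceil m^{\iota\frac{\beta_1+p_1}{\beta_1-1}}\big\rceil$, $\lambda_1=n^{-\frac1{\beta_1+p_1}}$ and $\lambda_3=t^{-\frac1{\beta_3+p_3}}$. As $m,t\to\infty$:
\begin{itemize}
\item[i.] If $\iota\le\frac{\beta_2+1}{\beta_2+p_2}$ and $\lambda_2=m^{-\frac{\iota}{\beta_2+1}}$, then
$\|\hat f_{\ATE}-f_{\ATE}\|_\infty=O_p\Big(t^{-\frac12\frac{\beta_3-1}{\beta_3+p_3}}+m^{-\frac\iota2\frac{\beta_2-1}{\beta_2+1}}\Big)$.
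\item[ii.] If $\iota\ge\frac{\beta_2+1}{\beta_2+p_2}$ and $\lambda_2=m^{-\frac1{\beta_2+p_2}}$, then
$\|\hat f_{\ATE}-f_{\ATE}\|_\infty=O_p\Big(t^{-\frac12\frac{\beta_3-1}{\beta_3+p_3}}+m^{-\frac12\frac{\beta_2-1}{\beta_2+p_2}}\Big)$.
\end{itemize}
\end{theorem}

The proof is in S.M. (Sec.~\ref{sec:proofs}). The estimator, tuning and rates are those of \citet[Theorem 5.4]{bozkurt25}. That theorem also assumes completeness with respect to $Z$ and Bernstein bounds on all conditional moments of $Y$. We use neither, apart from the bound on the second moment.

\textbf{Comparison to the original proof.} The original proof imports the vector-valued regression theorems of \citet{li22,li24} and argues separately that their range of smoothness extends to $3$. Its second stage needs a population ridge solution, an oracle empirical solution, an operator Bernstein inequality with a logarithmic sample size condition, Bernstein and Hoeffding inequalities in Hilbert space, and one calculation for each regime of $\iota$. Lemma (\ref{lem:ridge}) replaces all of these. Second moments give tail bounds that are polynomial in the confidence level, whereas the intermediate bounds of the original proof are logarithmic in it. The theorem is an $O_p$ statement, so it is unaffected.

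\textbf{The average over pairs.} The original proof bounds the error of $\frac1{m(m-1)}\sum_{i\neq j}h(\tilde w_j,\tilde a_i)$, denoted there by $\|g_2-\bar g_{2,m}\|$, by applying Hoeffding's inequality as though the $m(m-1)$ terms were independent. The resulting bound $O_p(1/m)$ is false in general. For instance, if $h$ is a nonconstant function of $a$ alone, this is a mean of $m$ i.i.d.\ terms and its error has order $m^{-1/2}$. With the correct order, the original decomposition contains the term $1/(\lambda_2\sqrt m)$. In case (ii) this exceeds the stated second-stage rate by the factor $\lambda_2^{-(1-p_2)/2}$. We recover the stated rate by noting that $r$ is bounded, since the bridge function is. The second moment of $h$ under $p(w)p(a)$ is therefore at most a multiple of $\Sigma_2$, and the eigenvalue decay of $\Sigma_2$ applies to the pairs as well.

\section{CONCLUSION}

The uniform rates for the treatment bridge estimator follow from one perturbation lemma for ridge equations. Its moment condition holds in the first stage because the kernel is bounded, in the second because the density ratio is bounded, and in the third because $\E[Y^2\mid A]$ is bounded. The last two facts are consequences of the existing assumptions, through the bridge equation.

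\clearpage
\begin{center}\Large\bf Supplementary Materials\end{center}

Section (\ref{sec:id-proofs}) proves Theorem (\ref{thm:id}) and justifies the convention of Remark (\ref{rem:convention}). Section (\ref{sec:proofs}) proves Theorem (\ref{thm:main}).

\section{IDENTIFICATION PROOFS}\label{sec:id-proofs}

\subsection{Identifiability of the Dose-Response Curve}\label{sec:id-proof}

\begin{proof}[Proof of Theorem (\ref{thm:id})]
Since $W\perp A\mid U$,
\[
\E[s(U,a)\mid W=w,A=a]=\int\frac{p(u)p(a)}{p(u,a)}\,\frac{p(w\mid u)\,p(u,a)}{p(w,a)}\,du=r(w,a).
\]
Since $W\perp Z\mid U,A$, the bounded function $q(U,A)=\E[\varphi_0(Z,A)\mid U,A]$ also has conditional mean $r(W,A)$ given $(W,A)$. These identities hold $p(W,A)$-a.e., and hence $p(W)p(A)$-a.e., because $r$ exists. For almost every $a$, completeness applied to $q(\cdot,a)-s(\cdot,a)$ now gives $q(\cdot,a)=s(\cdot,a)$ almost everywhere. Finally, $Y\perp Z\mid U,A$ yields
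\[
\E[Y\varphi_0(Z,A)\mid A]=\E\big[\,\E[Y\mid U,A]\,s(U,A)\,\big|\,A\big]=f_{\ATE}(A).\qedhere
\]
\end{proof}

\subsection{The Integrability Convention Cannot Be Omitted}\label{sec:example}

This example is not used in the proof of Theorem (\ref{thm:main}). Let $\nu(0)=1/3$ and $\nu(u)=(-1/2)^u$ for integers $u\ge1$. The positive part $\nu^+$ is supported on the even integers and the negative part $\nu^-$ on the odd ones, and each has mass $2/3$. Let $A$ be uniform on $\{0,1\}$, and set
\[
p(u\mid A=0)=\tfrac12\big(\nu^+(u)+4^{-u}\big),\qquad p(u\mid A=1)=\tfrac12\big(\nu^-(u)+4^{-u}\big),\qquad u\ge0 .
\]
With an independent $B\sim\operatorname{Bernoulli}(1/3)$, put
\[
W=\max(1,U+B),\qquad Z=U,\qquad Y=\mathbf 1[U\text{ even}]-\mathbb P(U\text{ even}\mid A).
\]
Assumption (\ref{as:indep}) and completeness with respect to $Z$ are immediate.

The equations $\sum_up(w\mid u)\eta(u)=0$ read $\eta(0)+\frac23\eta(1)=0$ and $\frac13\eta(w-1)+\frac23\eta(w)=0$ for $w\ge2$. Their solutions are exactly the multiples of $\nu$. As the two conditional laws of $U$ differ by $\nu/2$, we get $W\perp A$ and $r=1$. Also, $\E[\ell(U)\mid W,A=a]=0$ forces $\ell(u)=c\,\nu(u)/p(u\mid a)$ for a constant $c$. Then $\ell(u)^2p(u\mid a)=2c^2$ for infinitely many $u$. Since $p(u)\ge p(u\mid a)/2$, square integrability in either sense gives $c=0$. Thus Assumption (\ref{as:complete}) holds.

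Take all kernels equal to $1$. The outcome is bounded, Assumptions (\ref{as:spec})--(\ref{as:decay}) hold with $C_1=\bar\varphi_0=1$ and $C_3=0$, and $\hat f_{\ATE}\to0$ in probability by the law of large numbers. However,
$f_{\ATE}(0)=\mathbb P(U\text{ even})-\mathbb P(U\text{ even}\mid A=0)=-1/6$.

\section{CONSISTENCY RESULTS}\label{sec:proofs}

\subsection{A Lemma for Ridge Equations}

\begin{lemma}\label{lem:ridge}
Let $H,G$ be Hilbert spaces, let $\xi_1,\xi_2,\dots$ be i.i.d., and let $x_i=x(\xi_i)\in H$ satisfy $\|x_i\|\le K$. Suppose that $\Sigma=\E[x_1\otimes x_1]$ has eigenvalues $\tau_i\le ci^{-1/p}$, where $p\in(0,1]$. Let $C=D\Sigma^{(\beta-1)/2}$, where $D\in S_2(H,G)$ and $\beta\in(1,3]$. Let $T_{ij}=T(\xi_i,\xi_j)\in S_2(H,G)$ satisfy, for a constant $V$,
\begin{equation}\label{eq:moments}
\E[T_{12}]=C\Sigma,\qquad \E[T_{12}^*T_{12}]\preceq V\Sigma .
\end{equation}
As $N\to\infty$, let $\lambda\to0$ with $\lambda\ge N^{-1/(\beta+p)}$, and put $\rho=\lambda^{(\beta-1)/2}$. Suppose that a random $\hat C\in S_2(H,G)$ solves $\hat C(\hat\Sigma+\lambda I)=\hat g$, where, in Hilbert--Schmidt norm,
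\begin{equation}\label{eq:remainders}
\hat\Sigma=\frac1N\sum_{i=1}^Nx_i\otimes x_i+O_p(\lambda\rho),\qquad
\hat g=\frac1{N(N-1)}\sum_{i\ne j}T_{ij}+O_p(\lambda\rho).
\end{equation}
Then $\|\hat C-C\|=O_p(\rho)$.
\end{lemma}

The remainders in Equation (\ref{eq:remainders}) may depend on the $\xi_i$ in any way. If $T_{ij}$ depends only on $\xi_i$, the average over pairs is an ordinary sample mean.

\begin{proof}
Put $R=(\Sigma+\lambda I)^{-1}$.

\emph{Bias.} With $\gamma=(\beta-1)/2\in(0,1]$, we have $\tau^\gamma\lambda^{1-\gamma}\le\tau+\lambda$ for all $\tau\ge0$. Hence $\lambda\|CR\|\le\|D\|\,\|\lambda\Sigma^\gamma R\|_{op}\le\|D\|\rho$.

\emph{Variance.} First,
\[
\lambda\Tr(R\Sigma R)=\sum_i\frac{\lambda\tau_i}{(\tau_i+\lambda)^2}\le\sum_i\min(1,\tau_i/\lambda)=O(\lambda^{-p}).
\]
Indeed, for $p=1$ the last sum is at most $\Tr(\Sigma)/\lambda\le K^2/\lambda$. For $p<1$ it is at most $\int_0^\infty\min(1,cv^{-1/p}/\lambda)\,dv=(c/\lambda)^p/(1-p)$.

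The operators $(T_{ij}-C\Sigma)R$, $i\ne j$, are centered and identically distributed, and two of them are independent when their index pairs are disjoint. Each pair meets $4N-6<4(N-1)$ ordered pairs. Expanding the square and applying Cauchy--Schwarz to the overlapping pairs gives
\[
\E\Big\|\frac1{N(N-1)}\sum_{i\ne j}(T_{ij}-C\Sigma)R\Big\|^2
\le\frac4N\,\E\|T_{12}R\|^2
\le\frac{4V}N\Tr(R\Sigma R)
=O\Big(\frac1{N\lambda^{1+p}}\Big)=O(\rho^2).
\]
The same bound holds with $x_i\otimes x_i$ and its mean $\Sigma$ in place of $T_{ij}$ and $C\Sigma$, because $\E[(x_1\otimes x_1)^2]\preceq K^2\Sigma$. By Markov's inequality, Equation (\ref{eq:remainders}) and $\|R\|_{op}\le1/\lambda$,
\[
\delta:=\|(\hat g-C\Sigma)R\|+\|(\hat\Sigma-\Sigma)R\|=O_p(\rho).
\]

\emph{Conclusion.} The normal equation gives
$(\hat C-C)(\Sigma+\lambda I)=(\hat g-C\Sigma)-\hat C(\hat\Sigma-\Sigma)-\lambda C$.
Multiplying by $R$ yields Equation (\ref{eq:identity}), and therefore
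\[
\|\hat C-C\|\le\delta+\big(\|C\|+\|\hat C-C\|\big)\delta+\|D\|\rho .
\]
Since $\rho\to0$, the event $\delta\le1/2$ has probability tending to one. On this event, $\|\hat C-C\|\le2(1+\|C\|)\delta+2\|D\|\rho$.
\end{proof}

We now prove Theorem (\ref{thm:main}). Write $\rho_k=\lambda_k^{(\beta_k-1)/2}$, so that the asserted rate is $\rho_2+\rho_3$ in both cases. In both cases we also have
\[
\lambda_2=\max\big\{m^{-\frac1{\beta_2+p_2}},\ m^{-\frac\iota{\beta_2+1}}\big\}.
\]
Thus each $\lambda_k$ meets the requirement of Lemma (\ref{lem:ridge}) for the sample size of its stage, and the choice of $n$ gives
\begin{equation}\label{eq:balance}
\rho_1\le m^{-\iota/2}\le\lambda_2^{(\beta_2+1)/2}=\lambda_2\rho_2 .
\end{equation}
The conditions of the lemma on $x$, $\Sigma$ and $C$ hold in each stage by Assumptions (\ref{as:kernel})--(\ref{as:decay}). It remains to check Equations (\ref{eq:moments}) and (\ref{eq:remainders}).

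\subsection{First-Stage Regression}

Take $x_i=\phi_{\gW\gA}(w_i,a_i)$ and $T_{ij}=\phi_\gZ(z_i)\otimes x_i$. Then $\E[T_{12}]=C_1\Sigma_1$ by Assumption (\ref{as:spec}-1), and $T_{12}^*T_{12}\preceq\kappa^2\,x_1\otimes x_1$. Equation (\ref{eq:stage1}) has the form (\ref{eq:remainders}) with zero remainders. Hence
\begin{equation}\label{eq:rate1}
\|\hat C_1-C_1\|=O_p(\rho_1).
\end{equation}

\subsection{Second-Stage Regression}

Take $H=\gH_{\gZ\gA}$ and $G=\R$, and identify $v\in H$ with $\langle v,\cdot\rangle\in S_2(H,\R)$, so that $v^*v=v\otimes v$. Let $x_i=h(\tilde w_i,\tilde a_i)$ and $T_{ij}=h(\tilde w_j,\tilde a_i)$. We have $\|h\|\le K:=\kappa^3\|C_1\|$ everywhere. By Equations (\ref{eq:bridge}) and (\ref{eq:reproduce}), $r=\langle\bar\varphi_0,h\rangle\le K\|\bar\varphi_0\|$ almost surely. The pair $(\tilde w_2,\tilde a_1)$ has density $p(w)p(a)=r(w,a)p(w,a)$. Therefore, with $r$ and $h$ evaluated at $(W,A)$,
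\[
\E[T_{12}]=\E[r\,h]=\Sigma_2\bar\varphi_0,\qquad
\E[T_{12}^*T_{12}]=\E[r\,h\otimes h]\preceq K\|\bar\varphi_0\|\,\Sigma_2 .
\]
This is Equation (\ref{eq:moments}).

Next, $\|\hat h-h\|\le\epsilon:=\kappa^3\|\hat C_1-C_1\|$ everywhere, and $\epsilon=O_p(\lambda_2\rho_2)$ by Equations (\ref{eq:balance}) and (\ref{eq:rate1}). Replacing $\hat h$ by $h$ in Equation (\ref{eq:stage2}) changes the average on the left by at most $\epsilon(2K+\epsilon)$ and the average on the right by at most $\epsilon$. This is Equation (\ref{eq:remainders}). Hence
\begin{equation}\label{eq:rate2}
\|\hat\varphi-\bar\varphi_0\|=O_p(\rho_2).
\end{equation}

\subsection{Third-Stage Regression}

The bridge equation gives $\E[\bar\varphi_0(Z,A)\mid A]=\E[r(W,A)\mid A]=1$, so
\[
\E[Y\mid A]=\E[Y\bar\varphi_0(Z,A)\mid A]-\E\big[(Y-\E[Y\mid A])\,\bar\varphi_0(Z,A)\,\big|\,A\big].
\]
By Equation (\ref{eq:reproduce}) and the variance bound, $|\E[Y\mid A]|\le M:=\kappa^2\|\bar\varphi_0\|(\|C_3\|+\sigma)$. Thus $\E[Y^2\mid A]\le M^2+\sigma^2$.

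Take $x_i=\phi_\gA(\bar a_i)$ and $T_{ij}=\bar y_i\,\phi_\gZ(\bar z_i)\otimes x_i$. Conditioning on $\bar a_1$ gives $\E[T_{12}]=C_3\Sigma_3$ and $\E[T_{12}^*T_{12}]\preceq\kappa^2(M^2+\sigma^2)\Sigma_3$. Equation (\ref{eq:stage3}) has the form (\ref{eq:remainders}) with zero remainders. Hence
\begin{equation}\label{eq:rate3}
\|\hat C_3-C_3\|=O_p(\rho_3).
\end{equation}

\subsection{Consistency for the Dose-Response Curve}

By Equations (\ref{eq:version}), (\ref{eq:rate2}) and (\ref{eq:rate3}),
\[
\|\hat f_{\ATE}-f_{\ATE}\|_\infty
\le\kappa^2\big(\|\hat\varphi-\bar\varphi_0\|\,\|\hat C_3\|+\|\bar\varphi_0\|\,\|\hat C_3-C_3\|\big)
=O_p(\rho_2+\rho_3).
\]
This proves both cases of Theorem (\ref{thm:main}). \qed

\end{document}
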